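# A Simpler Proof of the Convex Error Bound for Contextual Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of the main theorem of *Tackling Decision Dependency in Contextual Stochastic Optimization*, the error bound for contextual gradient descent (CGD) with a convex loss. The original proof shows that the contextual gradient converges uniformly, using an imported consistency theorem. We show that gradients need not be estimated at all. Applying convexity to each sample leaves one bounded scalar regression problem, which Hoeffding's inequality settles, and one telescoping sum then gives the bound with its original constants. The proof needs no smoothness, and one sample-size threshold serves all iteration counts.

**Key words:** contextual optimization, decision dependency, subgradient method, local averaging

## 1 Introduction

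A decision maker who observes a context $z$, and whose decision $x$ influences a random outcome $y$, faces the problem

$$\min_{x\in\mathbb R^d}\ g(x)=\int l(x,y)\,\mu_{x,z}(dy).\tag{1}$$

For example, $x$ may be a price, $z$ the weather and $y$ the demand. The law $\mu_{x,z}$ is unknown, and only past records $(x^i,z^i,y^i)$ are available.

The paper *Tackling Decision Dependency in Contextual Stochastic Optimization*, cited below as TDD, solves (1) approximately by stepping along a weighted average of the sample gradients $\nabla_xl(x,y^i)$. Its main result, Theorem 1, bounds the optimality gap of the best iterate when $l$ is convex in $x$. That theorem is our subject.

The difficulty is that every step reuses the same data, so the iterates depend on the sample. TDD handles this through its Proposition 1, which asserts uniform convergence of the averaged gradient. The proposition is deduced from Theorem EC.9 of Bertsimas and Kallus (2020), using a Lipschitz-gradient assumption that Theorem 1 does not list. The gradient error is then carried through both the linear and the quadratic term of the distance recursion, with tolerances that depend on the current iterate and step size.

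We use convexity *before* passing from the sample to the population. Let $x^*$ solve (1). All that remains to be averaged is one number per record,

$$l(x^i,y^i)-l(x^*,y^i),$$

the regret of the $i$th historical decision. These numbers do not change as the algorithm moves. The quadratic term needs no statistics, because an average of bounded gradients is bounded.

### 1.1 Contributions

**A simpler and complete proof.** One scalar inequality (Proposition 2) replaces the uniform convergence of a vector field. We use no lemma of TDD and no consistency theorem. The outside tools are the Hoeffding and Chernoff bounds and the Borel–Cantelli lemma.

**The same bound, uniformly in the run.** The constants are those of TDD. The sample-size threshold depends on neither the iteration count nor the step sizes, which may be chosen from the data.

**Explicit sampling conditions.** Theorem 1 of TDD leaves its conditions on the data and weights implicit, and it is false without some such conditions (Example 1). We state them and verify them for the four kinds of weights in TDD. Our proof also applies whenever the gradient convergence used by TDD holds (Remark 1), so no case is lost.

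### 1.2 Applications

**Nonsmooth inventory costs.** The proof uses only subgradients. It therefore covers the newsvendor cost $c_1\max\{x-y,0\}+c_2\max\{y-x,0\}$ with stock-dependent demand, whose gradient is not Lipschitz.

### 1.3 Literature Review

**Contextual models.** Weighted sample averages for (1) come from Bertsimas and Kallus (2020). The closest precursor of TDD is Liu and Zhang (2023), whose Theorem 2 is a convex error bound for the same method in newsvendor pricing. Their analysis also starts from uniform gradient convergence, with i.i.d. data. Sun and Yu (2026) prove consistency of a different, residual-based method.

**Models with decision dependency.** The sensitivity assumption and the transport estimate (EC.2) go back to Perdomo et al. (2020), and TDD uses them as we do. Telescoping squared distances is the classical subgradient argument (Shor 1985). Applying convexity to realized losses is the viewpoint of online optimization (Zinkevich 2003), which Drusvyatskiy and Xiao (2023) and Farina and Perdomo (2026) apply to decision-dependent problems. Those works draw fresh samples after deploying a decision, whereas CGD reuses one dataset.

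**Local averaging.** Our weight conditions are uniform analogues of conditions of Stone (1977). Uniform consistency of nearest neighbors was applied to optimization by Devroye (1978). A union bound over polynomially many neighborhoods is a known technique: see Jiang (2019) for nearest neighbors, and Bettinger et al. (2025) for balls and tree leaves. Capping a potential is also a familiar localization device. What we add is the reduction to one scalar response, and a choice of cap that makes the threshold independent of the run.

### Organization

Section 2 gives the assumptions and the key inequality. Section 3 states the error bound, and Section 4 concludes. Complete proofs are in the E-Companion.

### Preliminaries

Norms are Euclidean, $[N]=\{1,\dots,N\}$, and $\mathbf 1_I$ is the indicator vector of $I\subseteq[N]$. The distance $W_1(\mu,\nu)$ is the infimum of $\mathbb E\|y-y'\|$ over couplings of $y\sim\mu$ and $y'\sim\nu$. We use two tail bounds.

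- (Hoeffding 1963, Theorem 2.) If $\xi_1,\dots,\xi_n$ are independent and centered, and each lies in an interval of length $2M$, then $\mathbb P(\sum_i\xi_i\ge t)\le e^{-t^2/(2nM^2)}$ for $t>0$.
- (Chernoff bound; Mitzenmacher and Upfal 2005, Theorem 4.5.) A binomial variable with mean at least $\nu$ is less than $\nu/2$ with probability at most $e^{-\nu/8}$.

## 2 Problem Setting and Contextual Gradient Formulation

### 2.1 Problem Setting and Assumptions

Fix the context $z$. As in TDD, $g$ is finite and has a minimizer $x^*$. The constants $L_2,L_3,\varepsilon$ below are positive; Remark 2 treats $\varepsilon L_2=0$.

ASSUMPTION 1 **(Convex Lipschitz loss)**. *The loss $l(x,y)$ is convex in $x$ and $L_2$-Lipschitz in $y$, and $\|\nabla_xl(x,y)\|\le L_3$. Here $\nabla_xl$ may be any choice of subgradient.*

ASSUMPTION 2 **($\varepsilon$-sensitivity)**. *For all $x,x'$, we have $W_1(\mu_{x,z},\mu_{x',z})\le\varepsilon\|x-x'\|$.*

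These are the convexity hypothesis and Assumptions 3, 4(b) and 4(c) of TDD, where $L_3$ is written $L_3^c$. We do not need TDD's Assumption 2 on differentiating under the integral.

Let $\mathcal X\subseteq\mathbb R^d$ be a closed set of decisions about which the data are informative. TDD's analysis takes $\mathcal X=\mathbb R^d$. We also allow smaller sets, to accommodate data of bounded support. Write $u^i=(x^i,z^i)\in\mathbb R^p$.

ASSUMPTION 3 **(Sampling)**. *The records $(u^i,y^i)$ are i.i.d., and $y^i$ has conditional law $\mu_{u^i}$ given $u^i$. The map $u\mapsto\mu_u$ is weakly continuous at each point of $\mathcal X\times\{z\}$.*

Continuity is what lets records with $z^i\ne z$ carry information about the context $z$.

### 2.2 Weighted-SAA Estimation

At a decision $x$, the weighted sample average approximation (SAA) assigns the records a probability vector $w(x)=(w_1(x),\dots,w_N(x))$. It should be spread over many records, all near $(x,z)$.

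ASSUMPTION 4 **(Local weights)**. *For some constant $c$, there is a family $\mathcal I_N$ of at most $N^c$ nonempty subsets of $[N]$, determined by $u^1,\dots,u^N$, such that*

$$w(x)=\sum_{I\in\mathcal I_N}a_I(x)\mathbf 1_I,\qquad a_I(x)\ge0.$$

*Almost surely, uniformly for $x$ in each compact subset of $\mathcal X$,*

$$\text{(a)}\ \ \sum_Ia_I(x)=o(1/\log N),\qquad\text{(b)}\ \sum_{i:\,\|u^i-(x,z)\|>\rho}w_i(x)\to0\ \text{ for every }\rho>0.$$

For $\kappa$ nearest neighbors, for instance, $w(x)=\mathbf 1_I/\kappa$ with $I$ the neighbor set, and (a) says that $\kappa/\log N\to\infty$.

PROPOSITION 1 **(Standard weights are local)**. *Suppose that for each compact $K\subseteq\mathcal X$ there is $b>0$ with*

$$\mathbb P(\|u^1-(x,z)\|\le s)\ge bs^p\qquad(x\in K,\ 0<s\le1).\tag{2}$$

*Then, for i.i.d. records, the kNN, kernel, CART and random forest weights, tuned as in Section EC.1, satisfy Assumption 4.*

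Condition (2) holds if $u^1$ has a density that is continuous and positive at each point of $\mathcal X\times\{z\}$. It also holds if the density is bounded away from zero on a convex support containing that set.

### 2.3 Contextual Gradient

DEFINITION 1 (CONTEXTUAL GRADIENT, from TDD). Set $\hat G_N(x)=\sum_{i=1}^Nw_i(x)\nabla_xl(x,y^i)$.

The triangle inequality gives $\|\hat G_N(x)\|\le L_3$. The only other property we need is the following.

PROPOSITION 2 **(Approximate subgradient inequality)**. *Let Assumptions 1–4 hold, let $K\subseteq\mathcal X$ be compact, and let $\zeta>0$. Almost surely, for all large $N$ and all $x\in K$,*

$$\hat G_N(x)^T(x-x^*)\ \ge\ g(x)-g(x^*)-\varepsilon L_2\|x-x^*\|-\zeta.\tag{3}$$

Since (3) holds on all of $K$ at once, it applies to iterates that depend on the data.

## 3 Algorithm and Convergence Analysis

### 3.1 Contextual Gradient Descent

From a fixed starting point $x_N^0=x^0$, CGD chooses step sizes $\eta^r>0$ and sets

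$$x_N^{r+1}=x_N^r-\eta^r\hat G_N(x_N^r).$$

### 3.2 Convergence under Convex Case

THEOREM 1 **(Error bound in convex case; Theorem 1 of TDD)**. *Let Assumptions 1–4 hold and let $\zeta>0$. Almost surely there is $N_0$ such that, for every $N>N_0$, every $k\ge0$ and every run with $x_N^0,\dots,x_N^k\in\mathcal X$,*

$$\min_{0\le r\le k}g(x_N^r)-g(x^*)\le\frac{\varepsilon L_2\sum_{r=0}^k\eta^r\|x^*-x_N^r\|}{\sum_{r=0}^k\eta^r}+\frac{\|x^0-x^*\|^2+L_3^2\sum_{r=0}^k(\eta^r)^2}{2\sum_{r=0}^k\eta^r}+\frac32\zeta.\tag{4}$$

*In TDD's setting $\mathcal X=\mathbb R^d$, this covers every run.*

*Proof sketch (full proof in Section EC.2): Insert (3) into the recursion for $\|x_N^r-x^*\|^2$ and sum. Beyond distance $R=(g(x^0)-g(x^*))/(\varepsilon L_2)$ from $x^*$, the quantity $\varepsilon L_2\|x_N^r-x^*\|$ already exceeds the left side of (4). We may therefore cap the distance at $R$, and (3) is needed on one fixed ball only.*

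The proof gives $\zeta$ in place of $\frac32\zeta$. The next two remarks use this slack.

REMARK 1 (TDD'S PREMISE ALSO SUFFICES). Instead of Assumptions 3 and 4, suppose that almost surely $\hat G_N(x)\to\int\nabla_xl(x,y)\,\mu_{x,z}(dy)$ uniformly on compact sets, as TDD's proof requires. Convexity then gives, uniformly on $K$,

$$\hat G_N(x)^T(x-x^*)\ge\int[l(x,y)-l(x^*,y)]\,\mu_{x,z}(dy)-o(1).$$

So (3) follows from (EC.2), and the proof of Theorem 1 is unchanged. Even weights that are not probability vectors are then covered. For them $\|\hat G_N\|^2\le L_3^2+o(1)$ on $K$, and for bounded step sizes the slack absorbs the excess.

REMARK 2 (THE CASE $\varepsilon L_2=0$). Fix a horizon $k_0$ and a bound $\bar\eta$ on the step sizes up to that horizon. Run the same proof with $R=\|x^0-x^*\|+k_0L_3\bar\eta$. No iterate up to $k_0$ leaves the ball, so (4) holds for $k\le k_0$ with last term $\zeta$. For a step sequence fixed in advance, choose $k_0$ at which the second fraction in (4) is within $\zeta/2$ of its infimum over $k$. The left side is nonincreasing in $k$, so (4) then holds for all $k$.

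EXAMPLE 1 (A SAMPLING CONDITION IS NECESSARY). Let $l(x,y)=\sqrt{1+(x-y)^2}$. Let $\mu_{x,z'}$ be uniform on $[-1,1]$ if $z'=z$, and uniform on $[1,3]$ otherwise. All hypotheses listed in TDD's Theorem 1 hold, with $L_2=L_3=1$, any $\varepsilon>0$, and $x^*=0$.

If the $z^i$ have a density, then almost surely every $y^i$ lies in $[1,3]$. With $x^0=2$ and $\eta^r=1/(r+1)$, each iterate is a convex combination of the previous one and the $y^i$, so it stays in $[1,3]$. The left side of (4) is thus at least $g(1)-g(0)>0$. The right side is at most $3\varepsilon+\frac32\zeta+o(1)$ as $k\to\infty$, so (4) fails for small $\varepsilon$ and $\zeta$.

## 4 Conclusion and Future Directions

The convex error bound for CGD follows from a one-sided estimate of a single scalar regression function, and convergence of the contextual gradient is not needed. We have not revisited the strongly convex and non-convex results of TDD. A natural next step is to make $N_0$ explicit when $u\mapsto\mu_u$ has a known modulus of continuity.

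## References

Bertsimas, Dimitris, Nathan Kallus. 2020. From predictive to prescriptive analytics. *Management Science*, 66 (3), 1025-1044.

Bettinger, Jérémy, François Portier, Adrien Saumard. 2025. A theory of shape regularity for local regression maps. arXiv:2501.18204.

Devroye, Luc. 1978. The uniform convergence of nearest neighbor regression function estimators and their application in optimization. *IEEE Transactions on Information Theory*, 24 (2), 142-151.

Drusvyatskiy, Dmitriy, Lin Xiao. 2023. Stochastic optimization with decision-dependent distributions. *Mathematics of Operations Research*, 48 (2), 954-998.

Farina, Gabriele, Juan Carlos Perdomo. 2026. The stability of online algorithms in performative prediction. arXiv:2602.24207.

Hoeffding, Wassily. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58 (301), 13-30.

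Jiang, Heinrich. 2019. Non-asymptotic uniform rates of consistency for k-NN regression. *AAAI Conference on Artificial Intelligence*. arXiv:1707.06261.

Liu, Wenxuan, Zhi-Hai Zhang. 2023. Solving data-driven newsvendor pricing problems with decision-dependent effect. arXiv:2304.13924.

Mitzenmacher, Michael, Eli Upfal. 2005. *Probability and Computing*. Cambridge University Press.

Perdomo, Juan C., Tijana Zrnic, Celestine Mendler-Dünner, Moritz Hardt. 2020. Performative prediction. *International Conference on Machine Learning*, 7599-7609.

Shor, Naum Z. 1985. *Minimization Methods for Non-Differentiable Functions*. Springer.

Stone, Charles J. 1977. Consistent nonparametric regression. *Annals of Statistics*, 5 (4), 595-620.

Sun, Huangrong, Xian Yu. 2026. Contextual stochastic optimization with decision-dependent uncertainty via nonparametric learning. arXiv:2607.11714.

TDD. *Tackling Decision Dependency in Contextual Stochastic Optimization*. Manuscript with e-companion.

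Zinkevich, Martin. 2003. Online convex programming and generalized infinitesimal gradient ascent. *International Conference on Machine Learning*, 928-936.

# E-Companion

## EC.1 Definition of Weight Functions

DEFINITION EC.1 (KNN WEIGHT). Give weight $1/\kappa_N$ to each of the $\kappa_N$ points $u^i$ nearest to $(x,z)$, breaking ties by index. We take $\kappa_N/N\to0$ and $\kappa_N/\log N\to\infty$.

DEFINITION EC.2 (KERNEL WEIGHT). Let $w_i(x)$ be proportional to $\psi(\|u^i-(x,z)\|/h_N)$, with equal weights if all these values vanish. Here $\psi:[0,\infty)\to[0,1]$ is nonincreasing, $\psi(1/2)>0$, and $s^p\psi(s)\to0$ as $s\to\infty$. This includes the uniform, triangular and Gaussian kernels. We take $h_N\to0$ and $Nh_N^p/\log N\to\infty$.

DEFINITION EC.3 (CART AND RANDOM FOREST WEIGHTS). A tree gives equal weight to the records in the leaf containing $(x,z)$, which is an axis-parallel box. A forest averages these weights over its trees. The splits may depend on all the data, including the $y^i$. We impose the usual growth conditions: the number of records in the leaf, divided by $\log N$, tends to infinity, and their largest distance from $(x,z)$ tends to zero. Both are to hold almost surely, uniformly over the trees and over compact subsets of $\mathcal X$.

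## EC.2 Proofs

### Proof of Proposition 1

*Trees and forests.* The set of records in a box is determined by its $2p$ extreme coordinates, so there are at most $N^{2p}$ such nonempty sets. Take these as $\mathcal I_N$. The sum $\sum_Ia_I(x)$ is the average reciprocal leaf size, so the growth conditions give (a) and (b).

*The family for kNN and kernels.* Order the records by distance from $(x,z)$, breaking ties by index. The order is determined by the signs of the $\binom N2$ functions $\|u^i-(x,z)\|^2-\|u^j-(x,z)\|^2$, which are affine in $x$.

Let $F(n,d)$ be the largest number of sign patterns of $n$ affine functions on $\mathbb R^d$. A new hyperplane splits only the sign classes that it meets, each into at most three. Hence $F(n,d)\le F(n-1,d)+2F(n-1,d-1)$, and induction gives $F(n,d)\le(2n+1)^d$.

So at most $N^{2d}$ orders occur. Let $\mathcal I_N$ consist of their initial segments, of which there are at most $N^{2d+1}$. Both kinds of weights are nonincreasing along the order. Taking successive differences gives the required representation, with $\sum_Ia_I(x)=\max_iw_i(x)$.

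*Conditions (a) and (b).* Let $h\le1$ satisfy $Nh^p/\log N\to\infty$, and put $\nu=bN(h/4)^p$. Cover $K\times\{z\}$ by $O(h^{-d})=O(N)$ balls of radius $h/4$ centered in it. By (2) and the Chernoff bound, the probability that some ball holds fewer than $\nu/2$ records is $O(Ne^{-\nu/8})$, which is summable. So almost surely, for large $N$, every point of $K\times\{z\}$ has at least $\nu/2$ records within distance $h/2$.

For kNN, (a) holds because $\max_iw_i=1/\kappa_N$. For (b), take the constant $h=\min\{\rho,1\}$. Eventually $\nu/2\ge\kappa_N$, so all the neighbors lie within distance $\rho$.

For kernels, take $h=h_N$. The normalizing sum is at least $\psi(1/2)\nu/2$. Hence $\max_iw_i=O(1/(Nh^p))$, which gives (a). The sum in (b) is $O(h^{-p}\psi(\rho/h))$, which tends to zero. ∎

### Proof of Proposition 2

Choose $M>L_3\max_{x\in K}\|x-x^*\|$, and let $\phi(x,y)$ be $l(x,y)-l(x^*,y)$ clipped to $[-M,M]$. Then $\phi$ is bounded, $L_3$-Lipschitz in $x$ and continuous in $y$. The clipping has no effect when $x\in K$. Put

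$$m(x',z')=\int\phi(x',y)\,\mu_{x',z'}(dy).$$

For $x\in K$, convexity of each $l(\cdot,y^i)$ gives

$$\hat G_N(x)^T(x-x^*)\ge\sum_iw_i(x)\phi(x,y^i).\tag{EC.1}$$

For any coupling of $y\sim\mu_{x,z}$ and $y'\sim\mu_{x^*,z}$, we have $\mathbb E\,l(x^*,y)\le g(x^*)+L_2\mathbb E\|y-y'\|$. Taking the infimum over couplings and using Assumption 2,

$$m(x,z)=g(x)-\int l(x^*,y)\,\mu_{x,z}(dy)\ge g(x)-g(x^*)-\varepsilon L_2\|x-x^*\|.\tag{EC.2}$$

It remains to show that eventually $\sum_iw_i(x)[m(x,z)-\phi(x,y^i)]\le\zeta$ for all $x\in K$. Let $\delta=\zeta/3$, and split the bracket as $\beta_i(x)+\xi_i$, where

$$\beta_i(x)=m(x,z)-m(u^i)+\phi(x^i,y^i)-\phi(x,y^i),\qquad\xi_i=m(u^i)-\phi(x^i,y^i).$$

Note that $\xi_i$ does not depend on $x$.

*Bias.* By Assumption 3 and the properties of $\phi$, the function $m$ is continuous at each point of the compact set $K\times\{z\}$. Since $\phi$ is also Lipschitz in $x$, there is $\rho>0$ such that $\beta_i(x)\le\delta$ whenever $x\in K$ and $\|u^i-(x,z)\|\le\rho$. In all cases $\beta_i(x)\le4M$. Assumption 4(b) therefore gives, uniformly on $K$,

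$$\sum_iw_i(x)\beta_i(x)\le\delta+o(1).$$

*Noise.* Condition on $u^1,\dots,u^N$. Then $\mathcal I_N$ is fixed, and the $\xi_i$ are independent and centered, each in an interval of length $2M$. Put $s_N=(c+2)M^2\log N/(2\delta)$. Since $(\delta|I|+s_N)^2\ge4\delta|I|s_N$, Hoeffding's inequality gives, for each $I\in\mathcal I_N$,

$$\mathbb P\Big(\sum_{i\in I}\xi_i\ge\delta|I|+s_N\ \Big|\ u^1,\dots,u^N\Big)\le e^{-2\delta s_N/M^2}=N^{-c-2}.$$

The probability that this happens for some $I\in\mathcal I_N$ is at most $N^{-2}$. By the Borel–Cantelli lemma, almost surely it happens for only finitely many $N$. For all later $N$, using $\sum_Ia_I(x)|I|=\sum_iw_i(x)=1$ and Assumption 4(a),

$$\sum_iw_i(x)\xi_i=\sum_Ia_I(x)\sum_{i\in I}\xi_i\le\delta+s_N\sum_Ia_I(x)=\delta+o(1)$$

uniformly on $K$.

The two bounds add up to $2\delta+o(1)$, which is eventually below $\zeta$. ∎

### Proof of Theorem 1

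Put $\lambda=\varepsilon L_2$ and $R=(g(x^0)-g(x^*))/\lambda$. Take $N_0$ from Proposition 2 for the compact set $K=\{x\in\mathcal X:\|x-x^*\|\le R\}$. This choice involves neither $k$ nor the step sizes.

Let $N>N_0$. Write $\Delta$ for the left side of (4), and set $D_r=\|x_N^r-x^*\|$ and $V_r=\min\{D_r,R\}^2$. We claim that for $0\le r\le k$,

$$V_{r+1}\le V_r-2\eta^r(\Delta-\lambda D_r-\zeta)+L_3^2(\eta^r)^2.\tag{EC.3}$$

If $D_r>R$, then $V_{r+1}\le R^2=V_r$ and $\Delta\le g(x^0)-g(x^*)=\lambda R<\lambda D_r$, so (EC.3) holds.

If $D_r\le R$, then $x_N^r\in K$ and

$$V_{r+1}\le D_{r+1}^2=V_r-2\eta^r\hat G_N(x_N^r)^T(x_N^r-x^*)+(\eta^r)^2\|\hat G_N(x_N^r)\|^2.$$

Now (EC.3) follows from (3), $g(x_N^r)-g(x^*)\ge\Delta$ and $\|\hat G_N\|\le L_3$.

Sum (EC.3) over $r=0,\dots,k$. Since $V_{k+1}\ge0$ and $V_0\le D_0^2$,

$$2(\Delta-\zeta)\sum_{r=0}^k\eta^r\le2\lambda\sum_{r=0}^k\eta^rD_r+D_0^2+L_3^2\sum_{r=0}^k(\eta^r)^2.$$

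Dividing by $2\sum_{r=0}^k\eta^r$ gives (4), with $\zeta$ in place of $\frac32\zeta$. ∎
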